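# A Short Regret Analysis for Decentralized Many-to-One Matching Markets

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Guo, Yin and Li introduced MOCA-UCB, a decentralized algorithm with which $N$ agents learn a stable assignment to $K$ arms with capacities. Their main theorem bounds its agent-pessimal regret by a quantity of order $N^5K^2\kappa^{-N^4}\log^2(T)/\Delta^2$. Here $\Delta$ is the minimum reward gap, and $\kappa$ is the probability that a given agent is the only one to revise her choice. We give a short proof whose only external ingredient is Hoeffding's inequality. A one-round inequality for a bounded potential replaces the analysis of time windows, and a direct argument replaces the reduction to one-to-one markets. The proof also gives a stronger bound for the same algorithm, of order $N^3K\kappa^{-(2N^2-1)}\log(T)/\Delta^2$.

**KEYWORDS:** matching markets, multi-armed bandit, many-to-one setting, drift analysis

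## 1 INTRODUCTION

On a platform for short-term work, a company hires several workers at once, and a worker discovers how much she likes a company only by working there. If nobody coordinates the applications, one worker's experiment can displace a second worker, who then displaces a third. A regret analysis must therefore count both the mistakes that agents make while learning and the time the market needs to recover from them.

Wang, Guo, Yin and Li [17] model this situation as a bandit problem in a many-to-one market. After treating two centralized algorithms, they present their main result, an $O(\log^2 T)$ regret bound for the decentralized algorithm MOCA-UCB [17, Theorem 5.1]. Their argument extends the one-to-one analysis of Liu, Ruan, Mania and Jordan [14]. It splits arms into unit seats and imports a theorem on paths to stability. It then looks back from each round over a window, cuts the window into blocks, and tunes the window length against the number of ranking errors.

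We reprove this theorem in three short steps.

1. From any state, fewer than $2N^2$ best responses lead to stability. Agents first move up their lists, and then only down.
2. An explicit bounded function of the distance to stability grows in expectation in every unstable round, apart from losses caused by mistakes.
3. Agents make $O(\log T)$ mistakes in expectation, by the usual UCB count.

The second step is the main simplification. It charges each mistake once, whereas a window charges it about $\log T$ times. The first step adapts an idea of Ackermann et al. [2], and the third is standard. All three are proved in full.

## 2 RELATED WORK

Stable matching goes back to Gale and Shapley [7], and its bandit version to Das and Kamenica [5].

**Centralized.** Liu, Mania and Jordan [13] obtain logarithmic regret when a platform computes the matching. Wang et al. [17] extend these results to arms with capacities. We do not revisit this setting.

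**Decentralized.** Plausible sets and random delays come from the CA-UCB algorithm of Liu et al. [14], whose bound for general preferences is $O(\log^2T)$ with a factor exponential in $N^4$. Bounds of the same form are given for Thompson sampling [12] and for MOCA-UCB [17]. These are the closest analyses that we know of. Our Lemma 4.4 is the counting argument of Auer et al. [3], combined with the observation used in [14, 17] that a plausible arm accepts an agent whenever everyone else delays. Kong and Li [10, 11] obtain agent-optimal guarantees, but for different algorithms.

**Paths to stability.** Roth and Vande Vate [16] show that resolving suitable blocking pairs leads from any matching to a stable one. The proof in [17] takes a path of length $N^4$ from Abeledo and Rothblum [1]. Ackermann et al. [2] find a path of at most $2NK$ best responses in one-to-one markets, by moving matched agents first and unmatched agents afterwards. Our Lemma 4.2 is a version of their two-phase construction. Cseh and Skutella [4] give a two-phase construction for allocations, and Etesami and Srikant [6] use the existence of such paths in a learning algorithm.

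It is a familiar principle that best-response paths together with inertia give convergence [18]. Bounding occupation times by drift is also classical [8], and Penna and Viennot [15] use drift to study lazy better responses in network games. Lemma 4.3 applies this method to dynamics with learning errors.

## 3 PROBLEM SETTING

### 3.1 Preliminaries

There are agents $i\in[N]$ and arms $j\in[K]$, with $K\ge2$ (a single arm causes no regret). Arm $j$ has a known strict ranking of the agents and a capacity $c_j\ge1$, and $\sum_jc_j\ge N$. Agent $i$ ranks the arms by unknown, distinct means $\mu_{i,j}\in[0,1]$. Everyone prefers having a partner to having none.

A pair $(i,j)$ *blocks* a matching if $i$ prefers $j$ to her current situation, and $j$ has a vacant seat or holds an agent it ranks below $i$. A matching with no blocking pair is *stable*. Let $\underline m(i)$ be the worst arm that $i$ receives in any stable matching.

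A *profile* $x\in[K]^N$ lists the arm $x(i)$ selected by each agent. Arm $j$ accepts its $c_j$ best applicants, or all of them if there are fewer. The *plausible set* of agent $i$ is
$$
S_i(x)=\{j:\ \text{fewer than } c_j \text{ of the agents that } j \text{ ranks above } i \text{ select } j \text{ in } x\}.
$$
These are the arms that would accept $i$ if nobody else moved. Equivalently, they are the arms that hold $i$, hold an agent ranked below $i$, or have a vacant seat, as in [17, Sections 5.1 and 7.2]. The set $S_i(x)$ does not depend on $x(i)$, and $i$ is accepted exactly when $x(i)\in S_i(x)$.

The other $N-1$ agents cannot fill every arm, so $S_i(x)$ is nonempty. The *best response* $b_i(x)$ is the arm of highest mean in $S_i(x)$. The other agents fill at most $N-1$ arms, so
$$
b_i(x)\text{ is among the } N \text{ favorite arms of agent } i. \tag{1}
$$

A pair $(i,j)$ blocks the outcome of $x$ exactly when $j\in S_i(x)$ and $i$ is either rejected or prefers $j$ to $x(i)$. Hence the profiles with a stable outcome form the set
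$$
M_s=\{x:\ x(i)=b_i(x)\text{ for all } i\}.
$$

### 3.2 Online Setting

Let $m_t$ be the profile in round $t$, and let $I_t(i)$ indicate that $i$ is accepted. An agent $i$ accepted by arm $j$ receives an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_{i,j}$. A rejected agent receives zero. Each agent observes her own reward and the resulting matching. Her agent-pessimal regret is
$$
\underline R_{T,i}=\sum_{t=1}^T\mathbb E\big[\mu_{i,\underline m(i)}-\mu_{i,m_t(i)}I_t(i)\big].
$$

Two gaps appear in the bound. The first is the minimum reward gap
$$
\Delta=\min_i\min_{j\ne k}|\mu_{i,j}-\mu_{i,k}|,
$$
taken over all pairs of arms as in the decentralized analyses of [14, 17]. The second is the largest loss in one round,
$$
\underline\Delta_i=\max_{j\in[K]\cup\{\emptyset\}}\big(\mu_{i,\underline m(i)}-\mu_{i,j}\big),\qquad \mu_{i,\emptyset}=0,
$$
where $\emptyset$ stands for rejection. This agrees with [12]. In [17] the maximum is written without mention of rejection, and Remark 4.5 explains why it has to be included.

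## 4 DECENTRALIZED CASE

### 4.1 Algorithm

Let $n_{t,i,j}$ be the number of rounds before $t$ in which arm $j$ accepted agent $i$, and let $\hat\mu_{t,i,j}$ be her average reward in those rounds. Her index for the arm is
$$
u_{t,i,j}=\hat\mu_{t,i,j}+r_{t,i,j},\qquad r_{t,i,j}=\sqrt{\frac{3\log t}{2n_{t,i,j}}},
$$
with $u_{t,i,j}=\infty$ when $n_{t,i,j}=0$.

> **MOCA-UCB [17], with delay parameter $\lambda\in(0,1)$.**
> In round 1, each agent selects a uniformly random arm. In each round $t\ge2$, each agent $i$ tosses an independent coin and becomes *active* with probability $1-\lambda$.
>
> - If active, she selects an arm of largest index $u_{t,i,j}$ in $S_i(m_{t-1})$.
> - Otherwise she selects $m_{t-1}(i)$ again, even if it rejected her.

Each agent breaks ties by any rule of her own. The probability that a given agent is the only active one is $\kappa=(1-\lambda)\lambda^{N-1}$.

### 4.2 Regret Analysis

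**Theorem 4.1.** *If all agents run MOCA-UCB, then for every agent $i$ and every $T\ge2$,*
$$
\underline R_{T,i}\ \le\ \underline\Delta_i\sum_{t=1}^T\mathbb P(m_t\notin M_s)\ \le\ 20\,\underline\Delta_i\,\frac{N^3K}{\kappa^{2N^2-1}}\,\frac{\log(T+1)}{\Delta^2}.
$$

Since $2N^2-1\le N^4$ for every $N$, this implies the bound of [17, Theorem 5.1],
$$
\underline R_{T,i}=O\!\left(\underline\Delta_i\,\frac{N^5K^2}{\kappa^{N^4}}\,\frac{\log^2T}{\Delta^2}\right),
$$
with an absolute constant.

**The distance to stability.** A *move* changes a profile $x$ by sending one agent $i$ with $x(i)\ne b_i(x)$ to $b_i(x)$. The move is *upward* if she prefers $b_i(x)$ to $x(i)$, and *downward* otherwise. Put $D=N(2N-1)$.

**Lemma 4.2.** *From every profile, some sequence of at most $D$ moves reaches $M_s$.*

*Proof.* First make upward moves for as long as one is available. By (1), each agent makes at most $N$ of them. We arrive at a profile $x$ such that
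$$
\mu_{i,x(i)}\ge\mu_{i,j}\qquad\text{for all } i \text{ and all } j\in S_i(x). \tag{2}
$$

Consider any move from a profile satisfying (2), say by agent $i$. It is downward. Moreover, $i$ is currently rejected, since otherwise (2) would give $x(i)=b_i(x)$.

Her departure makes arm $x(i)$ plausible for nobody new. Indeed, she counts only against agents ranked below her, and they remain excluded by the $c_{x(i)}$ applicants who beat her. Her arrival at another arm can only shrink plausible sets. Thus (2) still holds for the other agents. It also holds for $i$, who now selects her best response.

Now continue with arbitrary moves. Condition (2) persists, so all of them are downward. By (1) and (2), each agent stays among her $N$ favorite arms throughout this phase, so she makes at most $N-1$ further moves. After at most $D$ moves in total, no move is available, and the profile lies in $M_s$. ∎

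**The number of unstable rounds.** For $t\ge2$, let $y_t$ be the profile that would follow $m_{t-1}$, with the same coins, if the agents knew their means:
$$
y_t(i)=\begin{cases}b_i(m_{t-1})&\text{if } i \text{ is active in round } t,\\ m_{t-1}(i)&\text{otherwise.}\end{cases}
$$
Agent $i$ makes a *mistake* in round $t$ if $m_t(i)\ne y_t(i)$.

**Lemma 4.3.** *For every $T\ge1$,*
$$
\sum_{t=1}^T\mathbb P(m_t\notin M_s)\le\frac{D}{\kappa^D}\left(1+\sum_{t=2}^{T+1}\mathbb P(m_t\ne y_t)\right).
$$

*Proof.* Let $d(x)\le D$ be the least number of moves from $x$ to $M_s$, and define
$$
W(x)=\big(D-d(x)\big)\,\kappa^{d(x)}\in[0,D].
$$

Condition on $m_{t-1}=x$ and write $d=d(x)$. If $d=0$, then $y_t=x$. If $d\ge1$, fix a shortest path from $x$ to $M_s$. With probability $\kappa$ its first mover is the only active agent, and then $d(y_t)=d-1$. Since $W\ge0$ on all other outcomes,
$$
\mathbb E[W(y_t)\mid m_{t-1}=x]\ \ge\ \kappa\,(D-d+1)\,\kappa^{d-1}\ =\ W(x)+\kappa^d\ \ge\ W(x)+\kappa^D.
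$$

We also have $W(m_t)\ge W(y_t)-D\cdot\mathbf 1\{m_t\ne y_t\}$. Taking expectations gives
$$
\mathbb E W(m_t)-\mathbb E W(m_{t-1})\ \ge\ \kappa^D\,\mathbb P(m_{t-1}\notin M_s)-D\,\mathbb P(m_t\ne y_t).
$$
Sum over $t=2,\dots,T+1$. The left side telescopes to at most $D$, and the claim follows. ∎

**The number of mistakes.** We use Hoeffding's inequality [9]: the average of $n$ independent $[0,1]$-valued variables with mean $\mu$ differs from $\mu$ by more than $r$ with probability at most $2e^{-2nr^2}$.

**Lemma 4.4.** *For every agent $i$ and every $T\ge2$,*
$$
\sum_{t=2}^{T}\mathbb P\big(m_t(i)\ne y_t(i)\big)\le\frac{K}{\lambda^{N-1}}\left(3+\frac{6\log T}{\Delta^2}\right).
$$

*Proof.* Let $E_t$ be the event that $i$ makes a mistake in round $t$ and all other agents are inactive. Whether she makes a mistake is independent of their coins in that round, so
$$
\mathbb P(E_t)=\lambda^{N-1}\,\mathbb P\big(m_t(i)\ne y_t(i)\big). \tag{3}
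$$

Let $C_t$ be the event that $|\hat\mu_{t,i,j}-\mu_{i,j}|\le r_{t,i,j}$ for every $j$ with $n_{t,i,j}\ge1$. We may regard her successive rewards from each arm as an i.i.d. sequence drawn in advance. Hoeffding's inequality and a union bound over the $K$ arms and the fewer than $t$ possible sample sizes give $\mathbb P(C_t^c)\le Kt\cdot2t^{-3}$. Hence $\sum_{t\ge2}\mathbb P(C_t^c)\le2K$.

Suppose $E_t\cap C_t$ occurs with $t\le T$, and put $j=m_t(i)$ and $k=b_i(m_{t-1})$. These are distinct plausible arms, of which $j$ has the largest index and $k$ the largest mean. So either $n_{t,i,j}=0$, or
$$
\mu_{i,j}+\Delta\le\mu_{i,k}\le u_{t,i,k}\le u_{t,i,j}\le\mu_{i,j}+2r_{t,i,j}.
$$
In both cases $n_{t,i,j}\le6\log(T)/\Delta^2$. Since $j$ is plausible and nobody else moves, $j$ accepts $i$, and this count increases by one. Each arm can therefore play the role of $j$ at most $1+6\log(T)/\Delta^2$ times. It follows that
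$$
\sum_{t=2}^T\mathbb P(E_t)\le K\left(1+\frac{6\log T}{\Delta^2}\right)+2K,
$$
and (3) completes the proof. ∎

*Proof of Theorem 4.1.* In a stable round, agent $i$ is accepted by an arm at least as good as $\underline m(i)$. Any other round costs her at most $\underline\Delta_i$. This gives the first inequality.

For the second, put $L=\log(T+1)/\Delta^2\ge1$. Lemmas 4.3 and 4.4, with a union bound over the agents, give
$$
\sum_{t=1}^T\mathbb P(m_t\notin M_s)\le\frac{D}{\kappa^D}\left(1+\frac{NK(3+6L)}{\lambda^{N-1}}\right)\le\frac{10\,DNKL}{\kappa^D\lambda^{N-1}}.
$$
Finally, $D\le2N^2$, $\lambda^{N-1}\ge\kappa^{N-1}$, and $D+N-1=2N^2-1$. ∎

**Remark 4.5 (the cost of rejection).** Let $g_i=\max_{j\in[K]}(\mu_{i,\underline m(i)}-\mu_{i,j})$ be the maximum over arms only. At no horizon $T$ can a bound proportional to $g_i$ hold for all markets.

To see this, take two agents and two arms of capacity one. Both arms prefer agent 1, both agents prefer arm 1, and $(\mu_{2,1},\mu_{2,2})=(\tfrac12+\varepsilon,\tfrac12)$. Then $\underline m(2)=2$ and $g_2=0$. Agent 2 is rejected in round 1 with probability $\tfrac12$, and her mean reward never exceeds her benchmark by more than $\varepsilon$. Thus $\underline R_{T,2}\ge\tfrac14-\varepsilon T$, which is positive for $\varepsilon<1/(4T)$.

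When $g_i>0$, we have $\underline\Delta_i\le1\le g_i\log T$ as soon as $\log T\ge1/g_i$. From that horizon on, Theorem 4.1 gives the $\log^2T$ bound even with the prefactor $g_i$.

## 5 CONCLUSIONS

### 5.1 Contributions

We have proved the regret theorem for MOCA-UCB for arbitrary strict preferences, capacities and delay parameters, using only Hoeffding's inequality. The dependence on the horizon improves from $\log^2T$ to $\log T$, the exponent of $1/\kappa$ from $N^4$ to $2N^2-1$, and the polynomial factor from $N^5K^2$ to $N^3K$. With unit capacities, the result applies to CA-UCB [14] for rewards in $[0,1]$. The bound remains exponential in the number of agents, and we do not claim that this dependence is optimal.

### 5.2 How the Proof Differs from the Earlier Analysis

The earlier analysis follows the market along an entire path to stability, so it needs a long stretch of rounds without ranking errors. This is the source of the windows, the blocks, the tuning and the second logarithm. Lemma 4.3 uses only the first move of a shortest path and starts afresh in the next round. Mistakes may occur at any time and depend on the past in any way, since each round with a mistake costs at most $D$ units of potential.

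The other difference is that we work with profiles rather than matchings. Capacities then enter only through the plausible sets, so arms need not be split into seats. Profiles also record the rejected agents who keep applying and may take a seat as soon as it is vacated. Each move in Lemma 4.2 is therefore exactly what the algorithm does when one agent is active and makes no mistake.

## REFERENCES

[1] Hernan Abeledo and Uriel G. Rothblum. 1995. Paths to marriage stability. *Discrete Applied Mathematics* 63, 1, 1–12.

[2] Heiner Ackermann, Paul W. Goldberg, Vahab S. Mirrokni, Heiko Röglin, and Berthold Vöcking. 2011. Uncoordinated two-sided matching markets. *SIAM Journal on Computing* 40, 1, 92–106.

[3] Peter Auer, Nicolò Cesa-Bianchi, and Paul Fischer. 2002. Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47, 235–256.

[4] Ágnes Cseh and Martin Skutella. 2012. Paths to stable allocations. arXiv:1211.2169.

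[5] Sanmay Das and Emir Kamenica. 2005. Two-sided bandits and the dating market. In *IJCAI*. 947–952.

[6] S. Rasoul Etesami and R. Srikant. 2024. Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach. arXiv:2407.21294.

[7] David Gale and Lloyd S. Shapley. 1962. College admissions and the stability of marriage. *The American Mathematical Monthly* 69, 1, 9–15.

[8] Bruce Hajek. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability* 14, 3, 502–525.

[9] Wassily Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 301, 13–30.

[10] Fang Kong and Shuai Li. 2023. Player-optimal stable regret for bandit learning in matching markets. arXiv:2307.10890.

[11] Fang Kong and Shuai Li. 2024. Improved bandits in many-to-one matching markets with incentive compatibility. arXiv:2401.01528.

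[12] Fang Kong, Junming Yin, and Shuai Li. 2022. Thompson sampling for bandit learning in matching markets. In *IJCAI*. 3164–3170.

[13] Lydia T. Liu, Horia Mania, and Michael I. Jordan. 2020. Competing bandits in matching markets. In *AISTATS*. 1618–1628.

[14] Lydia T. Liu, Feng Ruan, Horia Mania, and Michael I. Jordan. 2021. Bandit learning in decentralized matching markets. *Journal of Machine Learning Research* 22, 211, 1–34.

[15] Paolo Penna and Laurent Viennot. 2016. Independent lazy better-response dynamics on network games. arXiv:1609.08953.

[16] Alvin E. Roth and John H. Vande Vate. 1990. Random paths to stability in two-sided matching. *Econometrica* 58, 6, 1475–1480.

[17] Zilong Wang, Liya Guo, Junming Yin, and Shuai Li. 2022. Bandit learning in many-to-one matching markets. In *CIKM*. doi:10.1145/3511808.3557248.

[18] H. Peyton Young. 2004. *Strategic Learning and Its Limits*. Oxford University Press.
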